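# Exploration-Enhanced Control of Weakly Coupled MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost restless bandits and, more generally, systems of $N$ Markov decision processes coupled by $K$ budget constraints. Known policies come within $O(1/\sqrt N)$ of the linear programming relaxation under mixing or synchronization assumptions, usually imposed on the policy that solves the relaxation. Under weaker assumptions, only convergence without a rate is known. We address this problem with the soft resets of exploration-enhanced Politex: each arm alternates between an exploration policy and a target policy, and the target policy need not mix at all. For heterogeneous arms with reset time $\tau$, the resulting gap is $O(\sqrt{\log(2K\tau)/N})$. This improves the dependence on $\tau$ and $K$ from polynomial to logarithmic, and we give a matching lower bound. For identical finite arms, we remove all assumptions on the dynamics: our policy is within $O(1/\sqrt N)$ of the best cost that can be guaranteed from every initial state. In particular, whenever the relaxation is asymptotically tight from all initial states, it is tight at rate $1/\sqrt N$.

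## 1 Introduction

This paper concerns the control of many Markov decision processes (MDPs), called arms, that compete for the same resources at every time step. The best-known example is the restless bandit of Whittle (1988). Exact optimization is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). The usual approach is to solve a linear program (LP) in which the budgets hold only on average, and then turn its solution into a feasible policy. Index and priority policies achieve this with vanishing loss if an associated deterministic system has a global attractor (Weber and Weiss, 1990; Verloop, 2016). More recent policies lose $O(1/\sqrt N)$ per arm under a synchronization assumption (Hong et al., 2023), or when the LP-optimal single-arm policy induces an aperiodic unichain (Hong et al., 2024; Zhang et al., 2025).

These conditions concern the solution of the LP, which the designer does not choose. Even when an arm is easy to control, its optimal policy can be periodic, have several recurrent classes, or mix very slowly. Yan (2024) and Goldsztajn and Avrachenkov (2024) prove asymptotic optimality for identical arms under weaker conditions, but without a rate. This leaves two questions. What is the weakest condition under which the $1/\sqrt N$ rate holds? And how must the gap depend on the mixing time?

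We answer both using an idea from reinforcement learning with function approximation. Abbasi-Yadkori et al. (2019) replace an assumption on every policy their algorithm produces by an assumption on one exploration policy. They run that policy in short segments on a fixed schedule, so that it acts as a soft reset within a single trajectory. We do the same for each arm. An arm that has been reset to the stationary distribution of its target policy keeps that distribution, whether or not the policy mixes. If a budget constraint later interrupts the arm, the next reset repairs it.

A common schedule for all arms would cost a factor $\sqrt{\log N}$. We avoid this with a hierarchy of schedules. A few arms absorb most interruptions and are reset often, while most arms are rarely interrupted and rarely reset. We obtain three results.

- For heterogeneous arms with reset time $\tau$ and budgets at least $\alpha N$, the gap is at most $15\sqrt{\ln(576K\tau/\alpha^2)/(\alpha N)}$. There is no further dependence on the numbers of states and actions (Theorem 3.1 and Corollary 4.2).
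- For identical finite arms, suitable resets always exist. This gives an $O(1/\sqrt N)$ guarantee for the worst initial state under arbitrary dynamics, and for each initial state when the arms are communicating. It also characterizes when the LP is asymptotically tight (Theorem 4.4).
- The distance between the optimal cost and the LP can be of order $\sqrt{\log(K\tau)/N}$ (Theorem 5.1).

## 2 Background

### 2.1 Problem definition

Arm $i\in\{1,\dots,N\}$ has finite state and action sets, a transition kernel $P_i$, a cost $c_i(x,a)\in[0,1]$, and consumptions $g_{ik}(x,a)\in[0,1]$ of resources $k=1,\dots,K$. All of these are known. Given their actions, the arms move independently. At every time $t=0,1,\dots$, the states $x_{it}$ and actions $a_{it}$ must satisfy

$$\sum_{i}g_{ik}(x_{it},a_{it})\le b_k,\qquad k=1,\dots,K. \tag{1}$$

We fix $\alpha\in(0,1]$ such that $b_k\ge\alpha N$ for all $k$. The following assumption is in force throughout.

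**Assumption A1** *(Completion).* In every joint state, if actions for a subset of the arms satisfy (1) with the sum restricted to that subset, then they can be extended to actions for all arms that satisfy (1).

This covers both standard models. It holds if every arm has an action that consumes nothing. It also holds for restless bandits in which exactly $B$ arms must be active: take $a\in\{0,1\}$, consumptions $a$ and $1-a$, and budgets $B$ and $N-B$.

The average cost of a feasible policy $\Pi$ from the joint initial state $\mathbf x$ is

$$\lambda^\Pi(\mathbf x)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathbf E\,c_i(x_{it},a_{it}).$$

Policies may be randomized and history-dependent. We write $\lambda^*(\mathbf x)=\inf_\Pi\lambda^\Pi(\mathbf x)$.

### 2.2 Plans and the LP relaxation

A *plan* of period $p$ for arm $i$ is a sequence $\nu=(\nu_t)$ of state-action distributions with $\nu_{t+p}=\nu_t$, whose state marginals $\mu_t$ satisfy

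$$\mu_{t+1}(y)=\sum_{x,a}\nu_t(x,a)P_i(y|x,a).$$

Its cost is $\lambda(\nu)=\frac1p\sum_{t<p}\langle\nu_t,c_i\rangle$. Its *target policy* is $\pi_t(a|x)=\nu_t(x,a)/\mu_t(x)$, defined arbitrarily where $\mu_t(x)=0$.

We will use one property of plans repeatedly. Suppose the law of the state at time $t$ is within $\varepsilon$ of $\mu_t$ in total variation, and the target policy is followed from then on. Then the state-action law at every time $t'\ge t$ is within $\varepsilon$ of $\nu_{t'}$. This requires no mixing.

The LP relaxation optimizes over plans $\nu^1,\dots,\nu^N$ of period one:

$$\lambda_{\rm LP}=\min\Big\{\frac1N\sum_i\langle\nu^i,c_i\rangle\;:\;\sum_i\langle\nu^i,g_{ik}\rangle\le b_k\ \text{ for all }k\Big\}. \tag{2}$$

Under any feasible policy, limit points of the time-averaged state-action laws are feasible for (2). Hence $\lambda_{\rm LP}\le\lambda^*(\mathbf x)$ for every $\mathbf x$.

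### 2.3 Soft resets

In exploration-enhanced Politex, an exploration segment brings the state close to a fixed distribution before each rollout of the target policy. Here we ask it to bring an arm close to a plan that respects the arm's share of the budgets.

**Assumption A2** *(Soft resets).* There are an integer $\tau\ge1$, target costs $\lambda_i$, and shares $\beta_{ikt}\ge0$ with $\sum_i\beta_{ikt}\le b_k$, such that the following holds. For every arm $i$, time $t$, state $x$ that the arm can occupy at time $t$, and integer $m\ge1$, we are given

1. a plan $\nu$ whose period divides $\tau$, with $\lambda(\nu)\le\lambda_i$ and $\langle\nu_{t'},g_{ik}\rangle\le\beta_{ikt'}$ for all $k,t'$; and
2. a single-arm exploration policy which, started from $x$ at time $t$, yields a state at time $t+m\tau$ whose law is within $2^{-m}$ of $\mu_{t+m\tau}$ in total variation.

In the basic case, the plan of arm $i$ is always its LP solution $\nu^i$, with $\lambda_i=\langle\nu^i,c_i\rangle$ and $\beta_{ikt}=\langle\nu^i,g_{ik}\rangle$. Periodic and state-dependent plans are needed only in Section 4.2. The exploration policy may incur any cost and consume any amount of each resource.

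## 3 Exploration-enhanced control

The proposed policy, EE-Control, is shown in Algorithm 1. Each arm draws a level and a random offset once. It then runs cycles consisting of a short exploration segment and a long target segment. When the requested actions exceed a budget, the lowest levels give way. An interrupted arm makes no further requests until its next cycle.

Set $\Lambda=\ln(576K\tau/\alpha^2)$, and let $H$ be the largest integer with $4^H\le\alpha N/(8\Lambda)$. If $H\le0$, use any feasible policy. Otherwise, put $w_0=2^{-H}$ and, for $h=1,\dots,H$,

$$w_h=2^{h-H-1},\qquad m_h=2h+1+\lceil\log_2(1/\alpha)\rceil,\qquad s_h=m_h\tau,\qquad L_h=2^{m_h}s_h .$$

The weights $w_h$ sum to one, and $\sum_{l<h}w_l=w_h$ for $h\ge1$.

---

**Algorithm 1: EE-Control**

*Initialization.* Independently for each arm $i$, draw a level $h_i$ from $(w_0,\dots,w_H)$. If $h_i\ge1$, draw $u_i$ uniformly from $\{0,\dots,L_{h_i}-1\}$. The cycles of arm $i$ start at times $u_i+jL_{h_i}$, $j\ge0$. Arms of level 0 have no cycles. Initially no arm is *live*.

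*For $t=0,1,2,\dots$:*

1. Each arm whose cycle starts at time $t$ becomes live. It selects the plan and exploration policy of A2 for its current state, with $m=m_{h_i}$.
2. Each live arm requests an action. It uses the exploration policy during the first $s_{h_i}$ steps of its cycle, and the target policy afterwards.
3. Find the least $h\in\{1,\dots,H+1\}$ such that the requests of the live arms of level at least $h$ satisfy (1). Grant these requests.
4. Give all other arms actions by a fixed completion rule from A1. These arms are not live until their next cycle starts.

---

Apart from running the single-arm policies and the completion rule, a step takes $O(NK)$ operations.

### 3.1 Average cost of EE-Control

**Theorem 3.1.** *Let A1 and A2 hold. For every $T\ge1$, EE-Control satisfies*

$$\frac1{NT}\sum_{t<T}\sum_i\mathbf E\,c_i(x_{it},a_{it})\le\frac1N\sum_i\lambda_i+15\sqrt{\frac{\ln(576K\tau/\alpha^2)}{\alpha N}}+\frac{\tau N\log_2N}{T}.$$

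For the analysis, we associate with each cycle its *shadow*: the trajectory the arm would follow during that cycle if all its requests were granted. The arm follows its shadow until its first denied request. Let $W_{ikt}$ be the amount of resource $k$ consumed by the shadow of arm $i$ at time $t$, with $W_{ikt}=0$ before the first cycle. Define the overflow event

$$O_{ht}=\Big\{\sum_{i:\,h_i\ge h}W_{ikt}>b_k\ \text{ for some }k\Big\}.$$

Live arms request the actions of their shadows, and consumptions are nonnegative. A request of level $h$ can therefore be denied at time $t$ only if $O_{ht}$ occurs.

The shadows are dependent, because their initial states depend on earlier denials. The resets nevertheless give the following bound.

**Lemma 3.2.** *For $1\le h\le H$ and every $t$, $\ \mathbf P(O_{ht})\le Ke^{-h\Lambda}$.*

The proof is given in Appendix A. Both that proof and the next one use the estimate

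$$\sum_{h=1}^Hw_h\,2^{1-m_h}\le\sum_{h\ge1}2^{h-H-1}\alpha4^{-h}=\alpha2^{-H-1}. \tag{3}$$

*Proof of Theorem 3.1.* If $H\le0$, then $\alpha N<32\Lambda$ and the claimed bound exceeds one. Assume $H\ge1$. We bound the total cost by the cost of the shadows in complete cycles, plus one unit for each of the following: a step of a level-0 arm, a step outside the complete cycles, and a step at or after a denial within a cycle.

*Shadows.* The target segment of a cycle has length $L_h-s_h$, which is a multiple of the period of the plan. By A2, given the schedules and the state at the start of the cycle, the expected cost of the shadow is at most

$$s_h+(L_h-s_h)(\lambda_i+2^{-m_h})\le L_h(\lambda_i+2^{1-m_h}).$$

There are at most $T/L_h$ complete cycles. By (3), their contribution to the average cost is at most $\frac1N\sum_i\lambda_i+2^{-H-1}$.

*Level 0.* These arms contribute at most $w_0=2^{-H}$.

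*Steps outside complete cycles.* Each arm of positive level has at most $2L_H$ such steps. We have $2^{m_h}\le4^{h+1}/\alpha$, so $2^{m_H}\le N/(2\Lambda)$. Hence $2L_H\le\tau N\log_2N$.

*Denials.* Fix $t$. Let $N_h$ be the number of arms of level $h$, and let $F_h$ be the union of the events $O_{ht'}$ over $t-L_h<t'\le t$. At most $\sum_hN_h\mathbf 1\{F_h\}$ arms have been denied in their current cycle by time $t$.

Since $m\le2^{m-1}$, we have $L_h\le4^{m_h}\tau/2\le8\cdot16^h\tau/\alpha^2$. Lemma 3.2 then gives

$$\mathbf P(F_h)\le8\cdot16^h\,\frac{K\tau}{\alpha^2}\Big(\frac{\alpha^2}{576K\tau}\Big)^h\le8\cdot36^{-h}.$$

The variable $N_h$ is binomial with mean $Nw_h\ge N2^{-H}\ge1$, so $\mathbf EN_h^2\le2(Nw_h)^2$. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_{h=1}^H\mathbf E\big[N_h\mathbf 1\{F_h\}\big]\le\sum_{h=1}^H4w_h6^{-h}\le2^{1-H}\sum_{h\ge1}3^{-h}=2^{-H}.$$

The error terms that do not vanish with $T$ sum to $\frac52\,2^{-H}$. Maximality of $H$ gives $2^{-H}<\sqrt{32\Lambda/(\alpha N)}$, and $\frac52\sqrt{32}<15$. ∎

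## 4 Constructing soft resets

We write $\lambda^{\rm EE}$ for the average cost of EE-Control.

### 4.1 One exploration policy per arm

Fix a solution of (2), and consider one arm with state marginal $\mu$ and target policy $\pi$. For a stationary policy $\pi'$, let $P_{\pi'}$ be the transition matrix it induces.

**Lemma 4.1.** *The second part of A2 holds for this arm in each of the following cases.*

*(a) Some stationary policy $\pi_e$ satisfies $P_{\pi_e}^s(x,y)\ge\sigma\mu(y)$ for all $x,y$, where $s\ge1$ and $\sigma>0$, and $\tau\ge s\lceil1/\sigma\rceil$.*

*(b) For all $x$, $P_\pi^\tau(x,\cdot)$ is within $1/4$ of $\mu$ in total variation.*

*(c) From any pair of states, an arm that copies the actions of an independently simulated arm running $\pi$ meets it in expected time at most $\tau/2$.*

The proof is given in Appendix B. Cases (b) and (c) correspond to the mixing and synchronization assumptions of earlier work. Case (a) asks nothing of the target policy. Letting $T\to\infty$ in Theorem 3.1 gives the following.

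**Corollary 4.2.** *Suppose that each arm satisfies one of the conditions of Lemma 4.1 with a common $\tau$. The arms may all be different. Then for every $\mathbf x$,*

$$\lambda^{\rm EE}(\mathbf x)-\lambda^*(\mathbf x)\le\lambda^{\rm EE}(\mathbf x)-\lambda_{\rm LP}\le15\sqrt{\frac{\ln(576K\tau/\alpha^2)}{\alpha N}}.$$

The exploration policy enters only through $\log(s/\sigma)$. Even a policy that reaches some states with exponentially small probability gives a useful bound.

### 4.2 Identical arms with arbitrary dynamics

We now suppose that all arms share one finite model and that $b_k=\alpha_kN$, with the $\alpha_k\in(0,1]$ fixed and $\alpha=\min_k\alpha_k$. We consider those $N$ for which A1 holds. By symmetry and convexity, $\lambda_{\rm LP}$ does not depend on $N$.

The LP value need not be attainable. For example, let an arm alternate deterministically between states 0 and 1, with cost one whenever its action differs from its state, and require half the arms to be active. Then $\lambda_{\rm LP}=0$, but the cost is $1/2$ if all arms start together.

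The next lemma shows that every plan an arm can approach on average can also be reached at a geometric rate.

**Lemma 4.3.** *For every finite arm model, there are integers $p$ and $\tau$, with $p$ dividing $\tau$, and polytopes $\mathcal P(x)$ of plans of period $p$, with the following properties.*

*(i) Let $\rho_t$ be the state-action law at time $t$ under any single-arm policy started from $x$. Every limit point of $\big(\frac1n\sum_{j<n}\rho_{jp+t}\big)_{0\le t<p}$ as $n\to\infty$ belongs to $\mathcal P(x)$.*

*(ii) For every $\nu\in\mathcal P(x)$, there is a policy started from $x$ whose state law at time $m\tau$ is within $2^{-m}$ of $\mu_{m\tau}$ for every $m\ge1$.*

*(iii) Suppose the model is communicating, meaning that every state can be reached from every other. If $\nu\in\mathcal P(x)$ and $y$ can be reached from $x$ in exactly $t$ steps, then the shifted plan $(\nu_{t+j})_{j\ge0}$ belongs to $\mathcal P(y)$.*

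The proof is given in Appendix B. Define

$$\ell(x)=\min\big\{\lambda(\nu):\nu\in\mathcal P(x),\ \langle\nu_t,g_k\rangle\le\alpha_k\text{ for all }t,k\big\},\qquad\bar\lambda=\max_x\ell(x). \tag{4}$$

These linear programs do not depend on $N$. The proof below shows that they are feasible.

**Theorem 4.4.** *For every finite arm model and budget fractions $\alpha_k$, there is a constant $C$ such that the following hold for all $N$ satisfying A1.*

*(a) With the plans that solve (4),*

$$\bar\lambda\le\max_{\mathbf x}\lambda^*(\mathbf x)\le\max_{\mathbf x}\lambda^{\rm EE}(\mathbf x)\le\bar\lambda+C/\sqrt N .$$

*(b) The difference $\max_{\mathbf x}\lambda^*(\mathbf x)-\lambda_{\rm LP}$ tends to zero as $N\to\infty$ if and only if $\bar\lambda=\lambda_{\rm LP}$. In that case, $\lambda^{\rm EE}(\mathbf x)\le\lambda^*(\mathbf x)+C/\sqrt N$ for every $\mathbf x$.*

*(c) If the model is communicating, periodic or not, then for every $\mathbf x$ there are plans with which $\lambda^{\rm EE}(\mathbf x)\le\lambda^*(\mathbf x)+C/\sqrt N$.*

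*Proof.* Take $\tau$ from Lemma 4.3 and $C=15\sqrt{\Lambda/\alpha}$. Under any $N$-arm policy, each arm follows a randomized, history-dependent single-arm policy, with the other arms acting as its source of randomness. Thus Lemma 4.3(i) applies to each arm.

(a) Start all arms in $x$ and run any feasible policy. Along a common subsequence, Lemma 4.3(i) gives a plan in $\mathcal P(x)$ for each arm. The average of these plans lies in $\mathcal P(x)$ by convexity. It satisfies the constraints of (4), because (1) holds at every time. Its cost is at most the average cost of the policy. Hence (4) is feasible and $\lambda^*(x,\dots,x)\ge\ell(x)$, which proves the first inequality. The second is immediate.

For the third, we verify A2 with $\lambda_i=\bar\lambda$ and $\beta_{ikt}=\alpha_k$. An arm in state $y$ at time $t$ selects a minimizer for $\ell(y)$, shifted to start at time $t$. Lemma 4.3(ii) supplies the exploration policy, and Theorem 3.1 applies.

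(b) Averaging a feasible plan of (4) over its period gives a feasible point of (2), so $\bar\lambda\ge\lambda_{\rm LP}$. Both claims now follow from (a) and $\lambda_{\rm LP}\le\lambda^*(\mathbf x)$.

(c) Choose plans $\nu^i\in\mathcal P(x_i)$ minimizing $\frac1N\sum_i\lambda(\nu^i)$ subject to $\sum_i\langle\nu^i_t,g_k\rangle\le b_k$ for all $t,k$. Arms with the same initial state can share a plan, so the size of this LP does not depend on $N$. As in (a), it is feasible and its value is at most $\lambda^*(\mathbf x)$. By Lemma 4.3(ii) and (iii), arm $i$ can be reset to $\nu^i$ from any state it can occupy. Thus A2 holds with $\lambda_i=\lambda(\nu^i)$ and $\beta_{ikt}=\langle\nu^i_t,g_k\rangle$, and Theorem 3.1 applies. ∎

### 4.3 Comparison with existing work

For identical restless arms, Hong et al. (2023) prove a gap that is linear in the synchronization time. Hong et al. (2024) obtain $O(1/\sqrt N)$ when the target policy induces an aperiodic unichain. Gast and Narasimha (2025) obtain this rate for model predictive control under a coupling condition. For heterogeneous arms and several constraints, Zhang et al. (2025) assume a uniform bound on the mixing times of the target policies, and their constant is polynomial in that bound and in $K$.

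Corollary 4.2 replaces the polynomial dependence on mixing or synchronization times by a square root of a logarithm. For identical arms, Theorem 4.4(b) gives the $1/\sqrt N$ rate under a condition that is necessary even for convergence to $\lambda_{\rm LP}$ from all initial states. We are not aware of earlier results of either kind. Faster rates are possible under additional attractor and non-degeneracy assumptions (Gast et al., 2023), and we do not improve on those.

Several ingredients have precedents. The closest are the policies of Yan (2024) and Goldsztajn and Avrachenkov (2024), which steer part of the population with an auxiliary policy and are analyzed through a fluid limit. Comparing real arms with unconstrained virtual ones goes back to Hong et al. (2023). Priorities that do not depend on the state appear in the ID policy of Hong et al. (2024). Leaving slack in a packing constraint and applying a Chernoff bound is classical (Raghavan and Thompson, 1987). The fixed alternation of exploration and target segments is that of Abbasi-Yadkori et al. (2019). Our contribution is to tie an arm's reset frequency to its priority, which removes the need for any stability property of the joint system.

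## 5 A matching lower bound

We show that the factor $\sqrt{\log(K\tau)}$ is a property of the relaxation. In the following instance, the target policy itself mixes in $O(\tau)$ steps.

An arm is either *broken* or *working*, and a working arm has a demand vector $z\in\{0,1\}^K$. Serving a working arm consumes $z_k$ units of resource $k$, and nothing else consumes any resource. A working arm with $z\ne0$ breaks if it is not served. Otherwise it keeps working and draws a fresh uniform demand. A broken arm recovers with probability $1/\tau$ per step, again with a uniform demand. The cost is one when broken and zero otherwise. All budgets equal $N/2$.

Assumption A1 holds with $\alpha=1/2$. Always serving, with the uniform distribution on working states, is feasible for (2), so $\lambda_{\rm LP}=0$. After $m\tau$ steps, the same policy is within $(1-1/\tau)^{m\tau}\le2^{-m}$ of that distribution. Thus A2 holds with reset time $\tau$.

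**Theorem 5.1.** *Let $N$ be even, $\tau\ge3$ and $K\tau\ge31$. In this instance, for every $\mathbf x$,*

$$\lambda^*(\mathbf x)-\lambda_{\rm LP}\ge\min\Big\{\frac1{16},\ \frac18\sqrt{\frac{\ln(K\tau/31)}N}\Big\}-\frac1{2N}.$$

The proof is given in Appendix C. For $\alpha=1/2$, $\tau\ge3$, $K\tau\ge100$ and even $N\ge100$, the worst-case gap over systems that can be reset to their LP solution in time $\tau$ is therefore

$$\Theta\Big(\min\big\{1,\sqrt{\log(K\tau)/N}\big\}\Big).$$

For $K=1$, the instance has only three states.

## 6 Discussion

Soft resets separate two tasks in weakly coupled control: choosing a good distribution for each arm, and bringing the arm to it. Once they are separated, the target policy need not mix, and the time spent on the second task affects the long-run gap only logarithmically. For identical finite arms, this determines exactly when the LP relaxation is asymptotically tight from all initial states, and gives the $1/\sqrt N$ rate in every such case.

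Three limitations remain. Theorem 5.1 bounds the distance to the relaxation, so it does not rule out efficient policies that are closer to the true optimum. The programs in (4) do not grow with $N$, but they can be large in the number of states. Finally, for arms that are not communicating, Theorem 4.4(a) concerns the worst initial state. Matching the optimum from each initial state would require controlling rare irreversible transitions over an infinite horizon, and we leave this open.

## A Proof of Lemma 3.2

We first construct the shadows. Let $\mathcal S$ denote the levels and offsets of all arms. Attach an independent random seed to every cycle. The shadow of a cycle is a function of its seed, its schedule, and the state of the arm when the cycle starts. An arm whose request is granted makes the transition of its shadow. All other transitions are generated from a separate independent source.

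The decisions at time $t$ depend on the shadows only through time $t$, so this construction has the law of Algorithm 1. Moreover, given $\mathcal S$, the joint state at time $s$ is a function of the separate source and the seeds of cycles that started strictly before $s$.

Fix $h$, $k$ and $t$, and condition on $\mathcal S$. Consider the arms of level at least $h$ whose first cycle has started. Order them by the starting time of their cycle containing $t$, breaking ties by index. For an arm $i$ in this list, the seed of that cycle is independent of the collection consisting of the arm's state at the start of the cycle and the variables $W_{jkt}$ of all arms $j$ earlier in the list. By A2, the conditional mean of $W_{ikt}$ given those earlier variables is therefore at most

$$M_i=\beta_{ikt}+2^{-m_{h_i}}+\mathbf 1\{t\text{ lies in an exploration segment of arm }i\}.$$

The same bound is trivial for an arm whose first cycle has not started. Set $M_i=0$ if $h_i<h$.

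Let $Z=\sum_{i:h_i\ge h}W_{ikt}$ and $\theta>0$. We use $e^{\theta w}\le1+(e^\theta-1)w$ for $w\in[0,1]$ and take conditional expectations in reverse order to get

$$\mathbf E[e^{\theta Z}\mid\mathcal S]\le\prod_i\big(1+(e^\theta-1)M_i\big).$$

Each $M_i$ depends only on the schedule of arm $i$, and the schedules are independent. Hence

$$\mathbf Ee^{\theta Z}\le\exp\Big((e^\theta-1)\sum_i\mathbf EM_i\Big).$$

Given $h_i=l$, time $t$ lies in an exploration segment with probability at most $s_l/L_l=2^{-m_l}$. Also $\mathbf P(h_i\ge h)=1-w_h$. By (3),

$$\sum_i\mathbf EM_i\le(1-w_h)b_k+\alpha N2^{-H-1}\le(1-w_h/2)\,b_k,$$

where we used $\alpha N\le b_k$ and $w_h\ge2^{-H}$. Put $v=w_h/2$ and $e^\theta=1/(1-v)$. Markov's inequality gives

$$\mathbf P(Z>b_k)\le\exp\big(b_k(v+\ln(1-v))\big)\le\exp(-b_kv^2/2).$$

Finally,

$$b_kv^2/2\ge\alpha N4^{h-H}/32\ge4^{h-1}\Lambda\ge h\Lambda .$$

A union bound over $k$ completes the proof. ∎

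## B Proofs of Section 4

*Proof of Lemma 4.1.* (a) From the current state $x$, run $\pi_e$ for $s$ steps, arriving at $y$. Accept with probability $\sigma\mu(y)/P^s_{\pi_e}(x,y)$, and otherwise repeat. Each attempt succeeds with probability $\sigma$, and conditionally on success the state has law $\mu$. After accepting, follow $\pi$, which preserves $\mu$. The probability of no acceptance within $m\tau$ steps is at most $(1-\sigma)^{m/\sigma}\le2^{-m}$.

(b) Use $\pi$ as the exploration policy. Any two rows of $P_\pi^\tau$ are within $1/2$ of each other, so this matrix contracts total variation by a factor $1/2$. It also preserves $\mu$.

(c) Start the simulated arm from $\mu$. Copy its actions until the arms meet, and from then on let them move together under $\pi$. The simulated arm has law $\mu$ at all times. By Markov's inequality and the Markov property, the arms fail to meet within $m\tau$ steps with probability at most $2^{-m}$. ∎

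*Proof of Lemma 4.3.* An *end component* is a nonempty set $E$ of state-action pairs such that every possible successor of a pair in $E$ is a state of $E$, and the induced directed graph is strongly connected. We use two standard facts (Baier and Katoen, 2008, Section 10.6). The maximal end components have disjoint state sets. Under any policy, the pairs visited infinitely often almost surely form an end component.

**Step 1: tracks.** In a maximal end component $E$, let $\pi_e$ choose uniformly among the actions of $E$. This gives an irreducible chain, with some period $d_E$ and cyclic classes $X_{E,0},\dots,X_{E,d_E-1}$. Every action of $E$ moves the arm to the next class. Let $p$ be the least common multiple of the periods $d_E$.

A *track* is a pair $r=(E,j)$ with $0\le j<d_E$. Its position at time $t$ is $X_r(t)=X_{E,(j+t)\bmod d_E}$. At each time, the positions of the tracks partition the states of the maximal end components. Under any policy, the arm almost surely *settles* on a unique track $r$, meaning that $x_t\in X_r(t)$ for all large $t$.

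Let $\nu$ be a plan of period $p$. Its time average is a stationary state-action distribution. The support of that distribution is a union of recurrent classes, each of which is an end component. Thus $\nu$ charges only pairs of maximal end components, and its mass never moves between tracks. It follows that

$$q_r(\nu)=\mu_t(X_r(t))$$

does not depend on $t$. When $q_r(\nu)>0$, the target policy carries $\mu_t^r=\mu_t(\cdot\mid X_r(t))$ to $\mu_{t+1}^r$.

**Step 2: the polytopes.** Consider the MDP with states $(y,t\bmod p)$ and an extra action *stop*, available in the states of maximal end components. The outcome of stopping is the track containing the current state. This MDP has finitely many deterministic stationary policies. Among them, take those that stop almost surely from $(x,0)$, and let $Q(x)$ be the convex hull of their outcome distributions. Define

$$\mathcal P(x)=\{\nu\text{ a plan of period }p:\ q(\nu)\in Q(x)\}.$$

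This is a polytope, since $q$ is linear.

We claim that under any policy started from $x$, the law $q$ of the settling track lies in $Q(x)$. By the separating hyperplane theorem, it suffices to show that $\langle f,q\rangle\le\max_{q'\in Q(x)}\langle f,q'\rangle$ for every vector $f$ indexed by tracks. Adding a constant, we may assume $f\ge1$.

Pay $f_r$ for stopping on track $r$ and zero for never stopping, and let $V$ be the optimal value function. A finite total-reward MDP with nonnegative rewards and bounded values has a deterministic stationary policy that is optimal from every state (Puterman, 1994, Chapter 7). Since a maximal end component is reached almost surely, $V\ge1$ everywhere. The optimal policy therefore stops almost surely, because otherwise it would have a recurrent class of value zero. Hence $Q(x)$ is nonempty and $V(x,0)=\max_{q'\in Q(x)}\langle f,q'\rangle$.

Under the original policy, $V(x_t,t\bmod p)$ is a bounded supermartingale. It is at least $f_r$ whenever $x_t\in X_r(t)$. Fatou's lemma gives $\langle f,q\rangle\le V(x,0)$, which proves the claim.

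**Step 3: property (i).** The averages in (i) satisfy the flow equations of a plan up to an error $O(1/n)$, so every limit point $\nu$ is a plan. By dominated convergence, $\mathbf P(x_t\in X_r(t))$ tends to the probability of settling on $r$. Thus $q(\nu)$ is the law of the settling track, and it lies in $Q(x)$ by Step 2.

**Step 4: property (ii).** By the convergence theorem for finite irreducible chains, there are a multiple $s$ of $p$ and a number $\sigma>0$ such that $P^s_{\pi_e}(y,y')\ge\sigma$ whenever $y$ and $y'$ lie in the same cyclic class of a maximal end component. Given $\nu\in\mathcal P(x)$, proceed in three stages.

1. Write $q(\nu)$ as a mixture of the outcome distributions in Step 2. Draw a stopping policy accordingly and run it until it stops. The resulting track $r$ has law $q(\nu)$.
2. Run $\pi_e$ in blocks of $s$ steps. If a block leads from $y$ to $y'$ and ends at time $t$, accept with probability $\sigma\mu_t^r(y')/P^s_{\pi_e}(y,y')$. Each block is accepted with probability $\sigma$. Given the track and acceptance at time $t$, the state has law $\mu_t^r$.
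3. After acceptance, follow the target policy of $\nu$.

Let $a_r(t)\le q_r(\nu)$ be the probability of acceptance on track $r$ by time $t$. Both the law of $x_t$ and $\mu_t=\sum_rq_r(\nu)\mu_t^r$ dominate the measure $\sum_ra_r(t)\mu_t^r$. Their total variation distance is therefore at most the probability of no acceptance by time $t$.

The first stage is an absorption time in one of finitely many finite chains, and the second lasts a geometric number of blocks. Hence this probability is at most $A\gamma^t$, where $A\ge1$ and $\gamma<1$ depend only on the arm model. Choose a multiple $\tau$ of $p$ with $A\gamma^\tau\le1/2$. Then $A\gamma^{m\tau}\le2^{-m}$ for all $m\ge1$.

**Step 5: property (iii).** In a communicating model, all state-action pairs form one end component, so the arm never leaves its initial track. Thus $\mathcal P(x)$ consists exactly of the plans of period $p$ whose marginal $\mu_0$ is supported on the cyclic class of $x$. If $y$ can be reached from $x$ in exactly $t$ steps, then $\mu_t$ is supported on the cyclic class of $y$. The shifted plan therefore belongs to $\mathcal P(y)$. ∎

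## C Proof of Theorem 5.1

We use the following bound (Matoušek and Vondrák, 2008, Proposition 7.3.2). If $N$ is even, $S$ is binomial with parameters $N$ and $1/2$, and $u\in[0,N/8]$ is an integer, then

$$\mathbf P(S\ge N/2+u)\ge\tfrac1{15}e^{-16u^2/N}. \tag{5}$$

Let $S_1,\dots,S_K$ be independent copies of $S$, and define the convex, nonincreasing function

$$\psi(d)=\mathbf E\big(\max_kS_k-N/2-d\big)^+ .$$

Fix a feasible policy, and let $D_t$ be the number of broken arms at time $t$. For $t\ge1$, given $D_t$, the demands of the working arms are independent and uniform. Assign fictitious uniform demands to the broken arms. The total demands then have the law of $(S_1,\dots,S_K)$ and are independent of $D_t$.

For each $k$, at least $S_k-D_t-N/2$ working arms with $z_k=1$ are not served, and they break. By Jensen's inequality,

$$\mathbf ED_{t+1}\ge(1-1/\tau)\,\mathbf ED_t+\psi(\mathbf ED_t).$$

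Average over $t$, use $0\le D_t\le N$, and apply Jensen's inequality again. Every limit point $d$ of $\frac1T\sum_{t<T}\mathbf ED_t$ satisfies

$$d\ge\tau\psi(d). \tag{6}$$

Let $u=\big\lfloor\min\{N/8,\ \tfrac14\sqrt{N\ln(K\tau/31)}\}\big\rfloor$. If $u=0$, the claimed bound is negative and there is nothing to prove. Otherwise, (5) shows that $\xi=\mathbf P(S\ge N/2+u)$ satisfies $K\tau\xi\ge31/15>2$. Since $\tau\ge3$,

$$\tau\,\mathbf P\big(\max_kS_k\ge N/2+u\big)=\tau\big(1-(1-\xi)^K\big)\ge\tfrac12\min\{\tau,K\tau\xi\}>1 .$$

If $d\le u/2$, then

$$\tau\psi(d)\ge\tau\,\frac u2\,\mathbf P\big(\max_kS_k\ge N/2+u\big)>\frac u2\ge d,$$

which contradicts (6). Every feasible policy therefore has average cost at least $u/(2N)$. Since $\lambda_{\rm LP}=0$, the theorem follows. ∎
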